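# Minimality of the Linear and Quadratic Reduction for Elliptically Contoured Inverse Predictors with Smooth Decreasing Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the inverse predictors $X|Y$ are elliptically contoured in $\mathbb R^p$ with parameters $(\mu_Y,\Delta)$ and generator $g_Y$, and the centers $\mu_Y$ span $d$ dimensions. Bura and Forzani (2015) showed that $d$ linear functions and one quadratic function of $X$ form a sufficient reduction $T$. We study how much of $T$ can be discarded when $1\le d<p$ and the generators are positive with a continuous negative derivative. Their dependence on $Y$ is arbitrary. We prove that (a) every smooth sufficient reduction has at least $d$ coordinates, and $d$ suffice exactly when the model splits into affinely independent blocks, each a single distribution or an explicit normal or $t$ family; (b) if the generators are analytic and $d+4$ of the centers are in general position, then $T$ is minimal among all measurable reductions, except in three explicit types of models; (c) each type contains models in which $T$ is not minimal.

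## 1 Introduction

A function $R$ of the predictors $X\in\mathbb R^p$ is a sufficient reduction for the regression of $Y$ on $X$ if $Y$ and $X$ are independent given $R(X)$ (Cook 2007). It is *minimal* if it is almost surely a function of every sufficient reduction. A minimal reduction exists under weak conditions (Lee et al. 2013), but existence does not identify it. Nor does it give the number of coordinates needed by methods that fit finite-dimensional non-linear reductions (e.g. Tan et al. 2026; Zeng and Bura 2026).

Minimal reductions have been identified when $X|Y$ is normal (Cook and Forzani 2008) or in an exponential family (Bura et al. 2016, 2022). Bura and Forzani (2015) went outside the exponential family by considering the densities

$$f_y(x)=|\Delta|^{-1/2}g_y\big[(x-\mu_y)^T\Delta^{-1}(x-\mu_y)\big].\tag{1}$$

They proved the sufficiency of

$$T(X)=\big(\alpha^T(X-\mu),\ (X-\mu)^T\Delta^{-1}(X-\mu)\big),\tag{2}$$

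where $\mu=E(\mu_Y)$ and the $d$ columns of $\alpha$ are a basis of $\Delta^{-1}\mathrm{span}(\mu_y-\mu)$. They verified minimality for two $t$ models with $d=1$ (their Propositions 1 and 2). Their Theorem 2 rules out keeping only the linear part of (2) away from normality, but it does not address non-linear functions of $T$.

The closest results we know come from outside regression. Barankin and Katz (1959) related the dimension of smooth sufficient statistics to the rank of the likelihood map, an idea we use in Section 2. Mattner (2000) showed that the order statistic is minimal in a univariate location-scale model with locally integrable log-density, unless that log-density is a polynomial. His argument uses the whole location-scale group, whereas (1) may have finitely many centers and unrelated generators. The uniqueness theorem for satellite positioning of Boutin and Kemper (2023, Theorem 5.1) can be read as minimality of $X$ for the single generator $\exp(-\sqrt q)$, with $d=p$ and at least $p+2$ centers. To our knowledge, the models (1) for which (2) can be improved have not been classified.

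We begin with two examples in which $T$ is not minimal. In Section 2 we find the least dimension of a smooth sufficient reduction, for $d<p$ and smooth decreasing generators. In Section 3 we list all possible exceptions to minimality when the generators are also analytic and $d+4$ centers are in general position. The reductions in the exceptional models are given in Section 4, and location-scale models are treated in Section 5. We conclude in Section 6. The algebraic part of the main proof is in the Appendix.

### 1.1 Example: Two Regressions in which $T$ Can Be Reduced

**Proposition 1** *(a) Let $p\ge3$, and let $X|Y$ be multivariate $t$ with $\nu$ degrees of freedom, identity scale matrix and center $(\cos Y,\sin Y,0,\dots,0)$. Then $(X_1,X_2)/(\nu+1+\|X\|^2)$ is sufficient.*

*(b) Let $p\geq 2$, $0<Y<1$, $\Delta=I_p$, $\mu_y=(y,0,\dots,0)$ and $g_y(q)\propto\exp\{-(q+1-y^2)^2/y\}$. Then $(|X_1|,\|X\|^2)$ is sufficient.*

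**Proof of Proposition 1:** In (a),
$$f_y(x)\propto(\nu+1+\|x\|^2-2x_1\cos y-2x_2\sin y)^{-(\nu+p)/2}.$$
In (b), with $\xi=1+\|x\|^2$,
$$f_y(x)\propto e^{4\xi x_1}\exp(-\xi^2/y-4yx_1^2).$$
Both claims follow from the factorization theorem. $\square$

In (a), two coordinates replace the three in $T$, and neither is linear. In (b), $E(X_1|Y)=Y$, and yet the sign of the linear reduction $X_1$ can be discarded.

## 2 A Lower Bound on the Dimension of Sufficient Reductions

After an affine change of variables, $\Delta=I_p$ and the centers affinely span $\mathbb R^d\times\{0\}$, which we identify with $\mathbb R^d$. **Throughout, $1\le d<p$.** Up to an invertible affine map, $T(x)=(u,r)$, where $u$ holds the first $d$ coordinates of $x$ and $r=\|x\|^2$. We use two conditions.

- **(G1)** Each $g_y$ is positive and continuously differentiable on $(0,\infty)$, with $g_y'<0$.
- **(G2)** Condition (G1) holds and each $g_y$ is real analytic on $(0,\infty)$.

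All scale mixtures of normal densities satisfy (G2). No moments and no smoothness in $y$ are assumed. We delete a null set of response values so that every remaining $f_y$ lies in the support of the law of $f_Y$ in $L^1(\mathbb R^p)$. From now on $y$ ranges over the remaining values. Points of $\mathbb R^d$ are in *general position* if any $d+1$ of them are affinely independent.

Under (G1), the law of $T$ is equivalent to Lebesgue measure on the convex set $\Omega=\{w=(u,r):r>\|u\|^2\}$. Let

$$m_y=(-2\mu_y^T,1)^T,\qquad q_y(w)=m_y^Tw+\|\mu_y\|^2,\qquad h_y=\log g_y,\qquad H_y=h_y\circ q_y .$$

The $m_y$ span $\mathbb R^{d+1}$, each $q_y$ maps $\Omega$ onto $(0,\infty)$, and $\log f_y=H_y\circ T$. Moreover,

$$\nabla H_y=b_ym_y,\qquad b_y=h_y'\circ q_y<0 .$$

Write $w\sim w'$ if $H_y(w')-H_y(w)$ does not depend on $y$. We need the following form of the criterion of Lehmann and Scheffé (1950).

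**Lemma 1** *Under (G1), $R$ is sufficient if and only if every ratio $f_y/f_{y'}$ is almost everywhere a function of $R$. The reduction $T$ is minimal if and only if some Borel subset of $\Omega$ of full measure contains no two distinct equivalent points.*

**Proof of Lemma 1:** Let $f_X$ be the marginal density. Sufficiency means that, for almost every $y$, $f_y/f_X$ is almost everywhere a function of $R$. The densities with this property form a closed subset of $L^1$, so the property then holds for every $y$. This gives the first claim.

Choose countably many $H_y$ that are dense among all of them for locally uniform convergence, and let $\Lambda$ list their differences from a fixed $H_{y_0}$. Then $\Lambda(T)$ is minimal sufficient, and $\Lambda(w)=\Lambda(w')$ exactly when $w\sim w'$. The second claim follows because a Borel injection has a Borel inverse. $\square$

Call a set $S$ of response values **aligned** if there is an affine function $J$ on $\mathbb R^d$ such that $g_y\propto\exp(-z_y)$ for $y\in S$, where one of the following holds throughout $S$:

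$$z_y(q)=q/J(\mu_y),\qquad J(\mu_y)>0;\tag{3}$$

$$z_y(q)=s\log\{q-\|\mu_y\|^2+J(\mu_y)\},\qquad s>p/2,\quad J(\mu_y)>\|\mu_y\|^2.\tag{4}$$

In (3) the predictors are normal, with variance affine in the mean. This includes the normal variance-mean mixtures (Barndorff-Nielsen et al. 1982), whose mixing variable is well known to depend on $X$ only through a quadratic form. In (4) the predictors are $t$ with $2s-p$ degrees of freedom and squared scale proportional to $J(\mu_y)-\|\mu_y\|^2$. Proposition 1(a) is an instance.

A reduction is **smooth** if it is continuously differentiable on an open set of full Lebesgue measure. Some such condition is needed to count coordinates, since a continuous real function on $\mathbb R^p$ can be one-to-one almost everywhere (Denny 1964).

**Theorem 1** *Assume (G1), and let $k^*$ be the least number of coordinates of a smooth sufficient reduction. Then $k^*\in\{d,d+1\}$. Moreover, $k^*=d$ if and only if the response values can be partitioned into finitely many sets $S_i$ such that*

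*(a) each $S_i$ is aligned or carries a single distribution;*

*(b) $\sum_i(d_i+1)=d+1$, where $d_i$ is the affine dimension of the centers in $S_i$.*

*If $d+2$ centers are in general position, then $k^*=d$ if and only if the whole model is aligned.*

The proof rests on a Pexider equation (Aczél 1966).

**Lemma 2** *Assume (G1), and suppose that for all finite linear combinations*

$$\sum_j\beta_jm_{y_j}=0\quad\Longrightarrow\quad\sum_j\beta_j/b_{y_j}(w)=0\ \text{ for all }w\in\Omega.\tag{5}$$

*Then a partition as in Theorem 1 exists. If $d+2$ centers are in general position, the whole model is aligned.*

**Proof of Lemma 2:** Put $\psi_y=-1/h_y'>0$. By (5), equal centers have equal $\psi_y$, and hence equal densities.

Call a minimal linearly dependent set of distinct vectors $m_y$ a *circuit*. Since their last coordinate is 1, a circuit can be written as $m_0=\sum_{j=1}^k\beta_jm_j$, with $k\ge2$, all $\beta_j\neq0$, and $m_1,\dots,m_k$ independent. The vector $(q_1,\dots,q_k)$ ranges over an open set, on which

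$$\psi_0\Big(\sum_j\beta_jq_j+\text{const}\Big)=\sum_j\beta_j\psi_j(q_j).$$

The mixed difference of the right side in $q_1$ and $q_2$ vanishes. Thus the continuous function $\psi_0$ has locally vanishing second differences, and it is affine on $(0,\infty)$. Varying one $q_j$ at a time shows that every $\psi_j$ is affine with the same slope.

Group the $y$ whose vector lies in a circuit according to this slope, and group the other $y$ according to their center. No circuit meets two groups. The spans of the groups therefore form a direct sum, which gives (b).

In a group with slope $\sigma$, write $\psi_y(q)=\sigma(q-\|\mu_y\|^2)+e_y$. By (5), $e_y=\psi_y(q_y(w))-\sigma m_y^Tw$ is linear in $m_y$, that is, affine in $\mu_y$. If $\sigma=0$ we obtain (3). Otherwise $\sigma>0$ and we obtain (4) with $s=1/\sigma$. The inequalities in (4) follow from the integrability of $f_y$ at infinity and at its center.

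Finally, $d+2$ centers in general position give a circuit that spans $\mathbb R^{d+1}$, so there is then only one group. $\square$

**Proof of Theorem 1:** The reduction $T$ gives $k^*\le d+1$. Let $G(w)$ be the span of all differences $\nabla H_y(w)-\nabla H_{y'}(w)$, and let $R$ be a smooth sufficient reduction with $k$ coordinates. We claim that $\dim G(w)\le k$ on $\Omega$.

Suppose not. Since $T$ is a submersion on $T^{-1}(\Omega)$, some $k+1$ log-likelihood ratios have independent gradients on an open subset of $\mathbb R^p$. On a smaller open set, $R$ is continuously differentiable with constant rank. In suitable local coordinates it then depends on at most $k$ variables. By Lemma 1 and continuity the ratios depend on those variables only, which is a contradiction.

The vectors $b_ym_y$ span $\mathbb R^{d+1}$, so $\dim G(w)\ge d$ and $k^*\ge d$. If $k^*=d$, then for each $w$ there is $v\neq0$ such that $b_y(w)m_y^Tv$ does not depend on $y$. This constant is non-zero because the $m_y$ span. Hence $1/b_y(w)$ is linear in $m_y$, and Lemma 2 applies.

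For the converse, take an aligned $S_i$ and choose $y_0,\dots,y_{d_i}$ in it with affinely independent centers. Writing $z_y$ also for $z_y(q_y(w))$, let

$$R_0=(z_{y_1}-z_{y_0},\dots,z_{y_{d_i}}-z_{y_0}).\tag{6}$$

There is a vector $v$ with $J(\mu_y)=m_y^Tv$. Under (3), $m_y/J(\mu_y)$ is a linear combination of the $m_{y_j}/J(\mu_{y_j})$, and multiplying by $v$ shows that the coefficients sum to one. Under (4), $\exp(z_y/s)=m_y^T(w+v)$ is a linear combination of the $\exp(z_{y_j}/s)$. In both cases $R_0$ determines $z_y-z_{y_0}$ for every $y\in S_i$.

Now use (6) for each aligned block, and add one likelihood ratio linking each block after the first to the first. This reduction is smooth and sufficient, and it has $\sum_i(d_i+1)-1=d$ coordinates. $\square$

## 3 The Exceptions to Minimality

Counting coordinates does not settle minimality, as Proposition 1(b) shows. Our main result allows every measurable reduction to compete with $T$.

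**Theorem 2** *Assume (G2), and suppose that $d+4$ of the centers are in general position. Then $T$ is a minimal sufficient reduction unless the model is of one of the following types.*

**I.** *There are functions $z_y$, all as in (3) or all as in (4), and $\theta>0$, such that*
$$g_y=\exp\{-z_y+\pi_y(z_y)\}$$
*for every $y$, where each $\pi_y$ has period $\theta$.*

**II.** *For some point $\mu_*$, the set $\{y:\mu_y\ne\mu_*\}$ is aligned.*

**III.** *$d=1$, and there are affine functions $J,K_1,K_2$ on $\mathbb R$, with $K_1,K_2$ linearly independent, such that one of the following holds for every $y$:*

$$\text{(a) } g_y\propto(\ell^2-K_1K_2)^{-s},\qquad \text{(b) } g_y\propto\exp\Big(-\frac{\ell^2}{K_1K_2}\Big),\qquad \text{(c) } g_y\propto \ell^{K_2/K_1}e^{-\ell/K_1}.$$

*Here $\ell=q-\mu_y^2+J(\mu_y)$, the $K_i$ are evaluated at $\mu_y$, $s>0$ is constant, and $\ell^0=1$.*

The condition on the centers holds whenever $\mu_Y$ gives probability zero to each hyperplane of $\mathbb R^d$. In particular, it holds when a real $Y$ has a density and $\mu_y$ is a polynomial or trigonometric polynomial in $y$. For $d=1$ it asks for five distinct centers.

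**Proof of Theorem 2:** Aligned models are of type I. Suppose, then, that the model is not aligned and that $T$ is not minimal.

*Step 1: a local symmetry of the likelihood.* If $\dim G(w)=d$ everywhere, then (5) holds and Lemma 2 makes the model aligned. So there are $y_0,\dots,y_{d+1}$ for which the Jacobian determinant of
$$\Lambda_0=(H_{y_j}-H_{y_0})_{j=1}^{d+1}$$
is not identically zero. By analyticity it is non-zero on an open set $\Omega_0$ of full measure.

Cover the pairs of distinct points of $\Omega_0$ by countably many products $O\times O'$ of disjoint balls on each of which $\Lambda_0$ is a diffeomorphism. The only point of $O'$ that can be equivalent to $w\in O$ is
$$\Phi(w)=(\Lambda_0|_{O'})^{-1}(\Lambda_0(w)),$$
which is defined on an open subset of $O$. If all the sets $\{w:w\sim\Phi(w)\}$ were null, Lemma 1 would make $T$ minimal. Hence one of them has positive measure in a ball $U$ contained in the domain of its $\Phi$. By analyticity,

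$$H_y(\Phi(w))=H_y(w)+\chi(w)\qquad\text{for all $y$ and all }w\in U,\tag{7}$$

where $\chi=H_{y_0}\circ\Phi-H_{y_0}$. The map $\Phi$ is an analytic diffeomorphism onto its image and has no fixed point.

Let $A$ be the transposed Jacobian matrix of $\Phi$, and put $n=\nabla\chi$, $a_y=b_y\circ\Phi$ and $\phi_y=b_y/a_y>0$. Differentiating (7) gives

$$(A-\phi_yI)\,m_y=n/a_y.\tag{8}$$

*Step 2: if $n\equiv0$, the model is of type I.* Each $m_y$ is now an eigenvector of $A$. General position forces $A=\lambda I$, with $\lambda>0$. For $i\ne j$ we have $\partial_j\lambda=\partial_i\partial_j\Phi_i=0$, so $\lambda$ is constant and $\Phi(w)=\lambda w+v$.

The constant $\chi$ is non-zero, because the $h_y$ are one-to-one and $\Phi(w)\ne w$. Replacing $\Phi$ by its inverse if necessary, take $\chi<0$. With $e_y=m_y^Tv+(1-\lambda)\|\mu_y\|^2$, equation (7) and analytic continuation give

$$h_y(\lambda q+e_y)=h_y(q)+\chi$$

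whenever both arguments are positive. Since $h_y$ decreases, $\lambda q+e_y>q$ on that whole half-line. Hence $\lambda\ge1$ and $e_y\ge0$.

If $\lambda=1$, use (3) with $J(\mu_y)=m_y^Tv/|\chi|$. If $\lambda>1$, use (4) with $J(\mu_y)=m_y^Tv/(\lambda-1)$ and $s=|\chi|/\log\lambda$. In both cases the map $q\mapsto\lambda q+e_y$ adds $|\chi|$ to $z_y$ and preserves $h_y+z_y$. So $h_y+z_y$ is a function of $z_y$ with period $|\chi|$. It is bounded, and integrability again gives the inequalities in (4).

In the remaining case we shrink $U$ so that $n$ never vanishes. Call $n$ *cyclic* at $w$ if $n,An,\dots,A^dn$ are linearly independent there.

*Step 3: if $n$ is nowhere cyclic, the model is of type II.* Fix $w\in U$. The annihilator of the $A^in$ is non-trivial and invariant under $A^T$. Hence, for some complex $\lambda$, the space
$$F=\{f\in\mathbb C^{d+1}:f^TA=\lambda f^T,\ f^Tn=0\}$$
has dimension $j$, with $1\le j\le d$. By (8), each $m_y$ lies in one of two subspaces.

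- If $\phi_y\ne\lambda$, it lies in the annihilator of $F$, which has dimension $d+1-j$.
- If $\phi_y=\lambda$, it lies in $\{m:(A-\lambda I)m\in\mathrm{span}(n)\}$. This space has dimension $j+1$, because $A-\lambda I$ has rank $d-j$ modulo $n$.

If $j<d$, both subspaces are proper. Together they then contain at most $d+2$ of the vectors in general position, a contradiction.

Thus $j=d$. The first subspace is $\mathrm{span}(n)$, $\lambda$ equals some $\phi_y>0$, and $A-\lambda I=nv^T$ for some $v$. By (8),
$$\lambda/b_y=v^Tm_y\qquad\text{whenever $m_y$ is not parallel to }n .$$
This identity cannot hold for all of $y_0,\dots,y_{d+1}$, since $v$ would then be a non-zero null vector of the Jacobian of $\Lambda_0$. So $n(w)$ is parallel to one of $m_{y_0},\dots,m_{y_{d+1}}$, and by continuity to the same vector for all $w\in U$.

Let $\mu_*$ be the corresponding center. The responses with $\mu_y\neq\mu_*$ satisfy (5) on $U$, and hence on $\Omega$ by analyticity. They still have $d+2$ centers in general position, so they are aligned by Lemma 2.

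*Step 4.* If $n$ is cyclic at some point, it is cyclic on a smaller ball. The following lemma, proved in the Appendix, completes the proof. $\square$

**Lemma 3** *In the setting above, if $n$ is cyclic throughout $U$, then the model is of type III.*

## 4 Sufficient Reductions in the Exceptional Models

In a model of type III, define $(\xi,\zeta)$ by the following identity in $t$:

$$r-2ut+J(t)=\xi K_1(t)+\zeta K_2(t).$$

Then $(\xi,\zeta)$ is an invertible affine function of $T$, and $\ell=\xi K_1+\zeta K_2$.

**Proposition 2** *Assume the conditions of Theorem 2.*

*(i) In type I, $(R_0,\ z_{y_0}\bmod\theta)$ is sufficient, with $R_0$ as in (6), and $T$ is not minimal.*

*(ii) In types III(a), III(b) and III(c), the minimal sufficient reductions are, respectively,*

$$[\,\xi^2:2\xi\zeta-1:\zeta^2\,],\qquad(\xi^2,\zeta^2),\qquad\big(\xi/\zeta,\ |\zeta|e^{-\zeta}\big),$$

*where the brackets denote a triple up to a common factor.*

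**Proof of Proposition 2:** (i) As in the proof of Theorem 1, $R_0$ determines every $z_y-z_{y_0}$. Adding $z_{y_0}\bmod\theta$ determines every $\pi_y(z_y)$, which proves sufficiency. Write $J(\mu_y)=m_y^Tv$, and consider the map $w\mapsto w+\theta v$ under (3), or $w\mapsto e^{\theta/s}(w+v)-v$ under (4). It adds $\theta$ to each $z_y$. For large $r$ it sends a small ball around $(0,r)$ onto a disjoint ball in $\Omega$, each point going to an equivalent one. By Lemma 1, $T$ is not minimal.

(ii) We show that, outside a null set, the level sets of these statistics are the equivalence classes. In (a), $f_y^{-1/s}$ is proportional to
$$\xi^2K_1^2+(2\xi\zeta-1)K_1K_2+\zeta^2K_2^2,$$
and $K_1^2,K_1K_2,K_2^2$ are linearly independent on any three centers.

For the other cases let $\tau_y=K_2/K_1$, which takes distinct values at distinct centers. We omit terms that depend on $y$ alone or on $w$ alone. In (b), $H_y=-\xi^2/\tau_y-\zeta^2\tau_y$, and $1,\tau,1/\tau$ are independent on any three centers.

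In (c), $H_y=\tau_y\log|\xi+\zeta\tau_y|-\zeta\tau_y$, which is a function of the stated pair when $\zeta\ne0$. Conversely, let $w\sim w'$. For some constant $c$,

$$F(\tau)=\log\frac{\xi'+\zeta'\tau}{\xi+\zeta\tau}-(\zeta'-\zeta)-\frac c\tau$$

vanishes at all non-zero $\tau_y$, and $c=0$ if some $\tau_y=0$. By (G1), both linear functions are positive on the interval spanned by the non-zero $\tau_y$.

Suppose $c\ne0$. Then $F$ has five zeros, and Rolle's theorem on each side of the origin gives $F'$ three zeros. Hence
$$(\zeta'\xi-\zeta\xi')\tau^2+c(\xi'+\zeta'\tau)(\xi+\zeta\tau)\equiv0 .$$
This forces $\xi=\xi'=0$ and then $\zeta\zeta'=0$, contradicting positivity. So $c=0$ and $(\xi',\zeta')=e^{\zeta'-\zeta}(\xi,\zeta)$, as required. $\square$

In types II and III, whether $T$ is minimal depends on the model. Each contains models in which it is not.

For type II, let every class be $N(\mu_y,I_p)$ except one, which is $\frac12N(\mu_*,I_p/2)+\frac12N(\mu_*,2I_p)$. With $q=\|x-\mu_*\|^2$, the pair
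$$\big(u,\ 2^{p/2}e^{-q/2}+2^{-p/2}e^{q/4}\big)$$
is sufficient. Its second coordinate first decreases and then increases in $q$.

For type III, take $\mu_y=y\in(0,1)$ and $J=K_1=1$. Then $\ell=q+1-y^2$, and (G2) holds in each of the following models.

- **(a)** Let $K_2=-y$ and $s>p/4$. The involution $(\xi,\zeta)\mapsto(\xi,-\zeta)/\sqrt{1-4\xi\zeta}$ exchanges equivalent points near the line $\zeta=0$.
- **(b)** Let $K_2=y$. This is Proposition 1(b).
- **(c)** Let $K_2=-y$, so that $\zeta=2x_1$. The function $\zeta e^{-\zeta}$ turns at $\zeta=1$, so points on the two sides of that line are equivalent.

## 5 Location-Scale Models

Models in practice usually have a single generator, with a center and a scale that vary with $Y$. For most generators, minimality can then be read off the generator alone.

**Corollary 1** *Let $g_y(q)=c_y^{-p/2}g(q/c_y)$, where $c_y>0$ and $g$ satisfies (G2). Suppose that $d+4$ centers are in general position. Then $T$ is minimal unless there are $\lambda\ge1$, $e\ge0$ and $0<\delta<1$ such that*

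$$g(\lambda q+e)=\delta\,g(q)\qquad\text{for all }q>0.\tag{9}$$

**Proof of Corollary 1:** Types I and II imply (9), so it remains to exclude type III. Put $\nu(t)=J(t)-t^2$ and $B=K_1K_2$. In (a) and (b), a common shape requires $\nu(\mu_y)=c_y\nu_0$ and $B(\mu_y)=c_y^2B_0$ for constants $\nu_0$ and $B_0$. Here $B_0\neq0$, since $B$ has at most two zeros. Then $B_0\nu^2-\nu_0^2B$ has degree exactly four and has five zeros, which is impossible. In (c), the exponent $K_2/K_1$ is unchanged by rescaling but differs between centers. $\square$

Equation (9) implies $\lambda h'(\lambda q+e)=h'(q)$, where $h=\log g$. For a contaminated normal with two distinct scales, $h'$ is strictly increasing with a finite non-zero limit. This forces $\lambda=1$ and $e=0$, contradicting $\delta<1$. The reduction that Bura and Forzani (2015) showed to be sufficient for that model is therefore minimal. The same holds for the power exponential generators $\exp(-q^\beta)$ with $\beta>0$, $\beta\ne1$.

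Normal scale mixtures other than the normal and the $t$ can satisfy (9). For $\lambda>1$ and $s>p/2$, the discrete mixture
$$g(q)\propto\sum_{k\in\mathbb Z}\lambda^{ks}\exp\{-\lambda^k(q+1)\}$$
does so. With constant scale and centers on a sphere, it gives a model of type I.

## 6 Discussion

For $d<p$ and generators satisfying (G1), a smooth reduction can save at most one coordinate of $T$, and Theorem 1 says exactly when it can. Under the conditions of Theorem 2, nothing in $T$ can be discarded outside the listed models. Two examples show that conditions of this kind are needed.

First, the bound $k^*\ge d$ fails without (G1). Let $y\mapsto\mu_y$, $y\in\mathbb R$, be a smooth curve with speed at most $1/2$, and let $X|Y=y$ be uniform on the ball with center $\mu_y$ and radius $y\in[1,2]$. The equation $\|x-\mu_R\|=R$ has a unique solution $R(x)$, which is smooth for $x\ne\mu_0$. Since $f_y\propto1\{R\le y\}$, one coordinate suffices for every $d$.

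Second, Corollary 1 fails for $d=1$ with $d+2$ centers. Take $g(q)\propto\exp(-q^2)$, $c_y=1$ and centers $-1,0,1$. With $\eta=r+2u^2$, the likelihood ratios are functions of
$$\big(\eta,\ u(\eta+1-2u^2)\big),\qquad \eta>3u^2 .$$
For each $\eta>1$, the second coordinate turns at $u^2=(\eta+1)/6<\eta/3$, so $T$ is not minimal.

We have not settled whether $d+3$ centers suffice in Theorem 2. Our results do not cover $d=p$, and they concern population reductions rather than their estimation.

## Appendix

### A.1 Proof of Lemma 3

Extracting a rational normal curve from a relation such as (8) is a classical device of web geometry (see Chern and Griffiths 1978). Here it forces the generators to solve a differential equation of Pearson's form. We shrink $U$ freely.

#### A.1.1 The centers lie on a rational normal curve

A rational normal curve in projective $d$-space is parametrized by a vector polynomial of degree $d$ whose $d+1$ coefficient vectors are linearly independent. Exactly one such curve passes through $d+3$ points in general position (Harris 1992, Theorem 1.18). Two such parametrizations of it differ by a Möbius transformation.

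Let $M_w(\phi)=\mathrm{adj}(\phi I-A)\,n$. The coefficient of $\phi^{d-i}$ is a monic polynomial of degree $i$ in $A$, applied to $n$. Since $n$ is cyclic, $M_w$ parametrizes a rational normal curve. Cyclicity also makes $A-\phi I$ onto modulo $n$. Hence the solutions of $(A-\phi I)m\in\mathrm{span}(n)$ are exactly the multiples of $M_w(\phi)$. By (8), the curve contains the point represented by each $m_y$, so it does not depend on $w$.

Fix a real parametrization $m(t)$ with $m(t_y)=\omega_ym_y$, where the $t_y$ are finite and $\omega_y\ne0$. For $d\ge2$, take $m=M_{w_0}$ for some $w_0\in U$. For $d=1$, take $m(t)=(-2t,1)^T$, so that $t_y=\mu_y$ and $\omega_y=1$. There are at least $d+4$ distinct $t_y$.

The two parameters are related by $\phi=L_w(t)/L_w^*(t)$, where $L_w$ and $L_w^*$ are linearly independent affine functions. This Möbius map is determined by three of the values $\phi_y(w)$, so its coefficients can be chosen real and analytic in $w$. For a polynomial $C_w$ of degree at most $d+1$,

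$$\{L_w^*(t)A-L_w(t)I\}\,m(t)=C_w(t)\,n.\tag{10}$$

Comparing with (8) shows that $C_w(t_y)\neq0$ and

$$b_y(w)=\omega_y\frac{L_w(t_y)}{C_w(t_y)},\qquad a_y(w)=\omega_y\frac{L_w^*(t_y)}{C_w(t_y)}.\tag{11}$$

Regard $L_w,L_w^*,m,C_w$ as binary forms of degrees $1,1,d,d+1$, so that $t=\infty$ is included. The form $m$ never vanishes and $A$ is invertible. By (10), $C_w$ therefore has no zero in common with $L_w$ or with $L_w^*$.

#### A.1.2 The generators solve a rational differential equation

The function $b_y$ depends on $w$ only through $m_y^Tw$. By (11),
$$V(t)=C_w(t)\nabla_wL_w(t)-L_w(t)\nabla_wC_w(t)$$
is parallel to $m(t)$ at each $t_y$. In the basis in which $m(t)=(1,t,\dots,t^d)$, this says that $V_{i+1}(t)-tV_i(t)$ vanishes at each $t_y$. These polynomials have degree at most $d+3$, so they vanish identically. This is the step that needs $d+4$ centers.

Put $\rho_w(t)=m(t)^Tw$. The map $w\mapsto\rho_w$ is a linear isomorphism onto the polynomials of degree at most $d$. We have shown that, for $t$ near $t_0=t_{y_0}$ and $w$ near a point $w_0\in U$,

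$$L_w(t)/C_w(t)=\Psi(t,\rho_w(t))$$

for some function $\Psi$ of two variables.

We claim that $\Psi$ is rational. The function $(t,\eta)\mapsto\Psi(t,\rho_{w_0}(t)+\eta)$ is rational of degree at most $k=d+1$ along every line $\eta=\eta_0+\eta_1(t-t_0)$ with $\eta_0,\eta_1$ small. Taking two slopes as coordinate directions gives a function $F(x_1,x_2)$ on a rectangle that is rational of degree at most $k$ in each variable separately.

Such a function is rational, by a classical argument (see Bochner and Martin 1948). Impose $P(x_1)=F(x_1,x_2)Q(x_1)$ at $2k+1$ fixed values of $x_1$, where $P$ and $Q$ have degree at most $k$. These are $2k+1$ homogeneous linear equations in $2k+2$ coefficients, over the field of rational functions of $x_2$. They have a non-zero solution that is polynomial in $x_2$. For each $x_2$, the numerator of $P-FQ$ has degree at most $2k$ and has $2k+1$ zeros. So $P=FQ$ on the rectangle, with $Q\not\equiv0$, and the claim follows.

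Write $\Psi=N/D$ with coprime polynomials in $(t,\rho)$. Put $N_w(t)=N(t,\rho_w(t))$ and $D_w(t)=D(t,\rho_w(t))$. Then

$$L_wD_w=C_wN_w.\tag{12}$$

Give $t$ weight 1 and $\rho$ weight $d$. The polynomials $N$ and $D$ have finitely many common complex zeros, and the graph of $\rho_w$ misses them for almost every $w$. For such $w$, $N_w$ and $D_w$ are coprime. Their degrees equal the weighted degrees of $N$ and $D$, unless the coefficient of $t^d$ in $\rho_w$ takes one of finitely many values. Hence, by (12), $N$ has weighted degree at most 1 and $D$ has weighted degree at most $d+1$.

By (11), (12) and analytic continuation in $q$,

$$h_y'(q)\,D(t_y,\rho)=\omega_yN(t_y,\rho),\qquad\rho=\omega_y(q-\|\mu_y\|^2),\tag{13}$$

for all $y$ and all $q>0$. Evaluate (13) at $q_y(\Phi(w))$ and use (11). This gives $L_w^*D_{\Phi(w)}=C_wN_{\Phi(w)}$ at each $t_y$. Both sides have degree at most $d+2$, so they are identical.

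As forms, $L_w$ and $L_w^*$ are coprime to $C_w$. Thus $(N_w,D_w)$ is a scalar multiple of $(L_w,C_w)$, and $(N_{\Phi(w)},D_{\Phi(w)})$ is a scalar multiple of $(L_w^*,C_w)$. Since $D\ne0$ and $\Phi$ is open, both scalars are non-zero on a smaller ball. With $\kappa(w)$ their ratio, which is analytic, (10) becomes

$$D_{\Phi(w)}=\kappa D_w,\qquad \kappa^{-1}N_{\Phi(w)}Am-N_wm=D_wn.\tag{14}$$

Moreover, $N_w$ and $N_{\Phi(w)}$ are linearly independent, so $N$ must involve $\rho$. Its weighted degree is at most 1, and therefore $d=1$.

#### A.1.3 The three families

Now $N$ is affine in $(t,\rho)$, with coefficient $\gamma\ne0$ on $\rho$, and $D$ has degree at most 2. In each case below we choose an affine $J$ and write $\ell=\rho+J(t)$ and $\ell_w=\rho_w+J$. As $w$ varies in $U$, $\ell_w$ ranges over an open set of affine functions of $t$.

*(a) $D$ contains $\rho^2$.* Normalize so that $D=\ell^2-B(t)$, and write $N=\gamma\ell+E(t)$ with $E$ affine. Differentiating the first equation of (14) in $w$ gives
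$$2\ell_{\Phi(w)}Am=2\kappa\ell_wm+D_w\nabla\kappa .$$
Combining this with the second equation,

$$E(t)\,(\kappa^{-1}A-I)\,m(t)=D_w(t)\Big(n-\frac{\gamma\nabla\kappa}{2\kappa}\Big).$$

Since $n$ is cyclic, $A\neq\kappa I$. If $E\ne0$, it follows that every $D_w$ is $E$ times an affine function. If $E$ has a zero $t_*$, then $\ell_w(t_*)^2=B(t_*)$ for all $w\in U$. If $E$ is a non-zero constant, the squared slope of $\ell_w$ is the same for all $w\in U$. Both are impossible, so $E=0$.

Equation (13) now gives $g_y\propto|\ell^2-B|^{\gamma/2}$ wherever $\ell^2\neq B$. Since $h_y$ is continuous, $\ell^2-B$ has no zero for $q>0$, and so it is positive. Then $\kappa>0$, and $s=-\gamma/2>0$ by (G1). Finally, (14) gives

$$(1-\kappa)B=\big(\ell_{\Phi(w)}-\sqrt\kappa\,\ell_w\big)\big(\ell_{\Phi(w)}+\sqrt\kappa\,\ell_w\big).$$

The two factors are linearly independent, because $N_w$ and $N_{\Phi(w)}$ are. This is type III(a).

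*(b) $D$ does not involve $\rho$.* Write $N=\gamma\ell$ and $B=-2D/\gamma$. By (13), $g_y\propto\exp(-\ell^2/B)$. Equation (7) gives
$$\ell_{\Phi(w)}^2-\ell_w^2=-\chi B$$
at five values of $t$, and hence identically. The left side is again a product of two linearly independent affine functions. This is type III(b).

*(c) $D=K(t)\rho+B(t)$ with $K\neq0$.* By (14),
$$K\,(\rho_{\Phi(w)}-\kappa\rho_w)=(\kappa-1)B .$$
Since $\Phi(w)\ne w$, we have $\kappa\ne1$. So $B=KJ$ with $J$ affine, $D=K\ell$, and $\ell_{\Phi(w)}=\kappa\ell_w$.

Write $N=\gamma\ell+E$, $K_1=-K/\gamma$ and $K_2=-E/\gamma$. We have $K_1(t_y)\ne0$, because $D_w(t_y)\neq0$. Equation (13) becomes

$$h_y'=-\frac1{K_1}+\frac{K_2}{K_1\ell}.$$

When $K_2(t_y)\ne0$, $\ell$ has no zero for $q>0$, and so it is positive. Thus $g_y\propto\ell^{K_2/K_1}e^{-\ell/K_1}$. Equation (7) now reads

$$(1-\kappa)\ell_w+K_2\log|\kappa|=\chi K_1 .$$

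If $K_2$ were a multiple of $K_1$, every $\ell_w$ would be one too, which is impossible. This is type III(c). $\square$
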